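# Exact Timers and Densities for Constrained Occupation Times of Hypoelliptic Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained occupation time of a stochastic differential equation (SDE) is the time spent in a target before a deadline $H$ and before leaving a safe set. We ask whether it can take a single value in $(0,H)$ with positive probability when the SDE is smooth and satisfies Hörmander's condition. We prove that its law is absolutely continuous on $(0,H)$, for every Borel target, if the system is elliptic or is a mechanical system with nondegenerate white-noise forcing. The same holds under Hörmander's condition alone if the boundary of the target has zero volume. In contrast, suppose that an output can be differentiated twice without meeting the noise. We then construct compact targets in which, with probability arbitrarily close to one, every passage between two levels of that output spends exactly the same time. For analytic systems satisfying two involutivity conditions, a rank test decides between these behaviors. In particular, a controllable linear system $dX=\mathbf AX\,dt+\mathbf B\,dW$ admits an exact occupation time if and only if $\operatorname{rank}[\mathbf B,\mathbf{AB}]$ is smaller than the state dimension.

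## I. Introduction

Many tasks of an autonomous system are specified by a duration of service. Xue and Ong [1] formalized such tasks for SDEs through the constrained occupation time $O_{\mathcal T}(H)$, and gave barrier certificates that bound $\mathbb P(O_{\mathcal T}(H)\ge K)$ from both sides. Their formulation allows degenerate noise and arbitrary compact targets. Their bounds vary continuously with $K$, so they cannot be tight where the probability itself jumps.

Consider a vehicle in a random current, carrying a dispenser that is open exactly when the state lies in a set $\mathcal T$. The dispenser has no clock and no memory. Can $\mathcal T$ be shaped so that the delivered dose is *exactly* $K$? This is the same as asking for a jump at $K$. One expects a negative answer whenever the noise reaches every state variable, since the state then has a smooth density.

We show that the answer depends on how many integrations separate the noise from the state. The results concern smooth SDEs.

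- **Densities.** Under Hörmander's condition, the law of $O_{\mathcal T}(H)$ is absolutely continuous on $(0,H)$ if a commutator relation holds at almost every point of $\partial\mathcal T$. The relation holds everywhere for elliptic systems and for mechanical systems with nondegenerate white-noise forcing. For these systems, the target only needs to be measurable.
- **Exact timers.** If the noise is at least three integrations away from an output, there are compact targets that equalize the times of all passages between two levels of the output, outside an event of arbitrarily small probability.
- **A rank test.** For analytic systems satisfying Hörmander's condition and two involutivity conditions, these are the only two cases. This class includes all controllable linear systems.

For example, a particle with white-noise acceleration admits no exact dose. A particle with white-noise jerk can spend exactly $1/4$ of a time unit in a compact target with probability at least $0.99$.

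### Related Work

**Barrier Certificates.** Certificates for stochastic safety [2] were extended to constrained occupation times in discrete time in [3] and in continuous time in [1]. Complete certificates for almost-sure temporal specifications of SDEs appear in [4], which leaves occupation-time requirements for future work.

**Laws of Occupation Times.** The closest work we know is that of Davydov and Sun [5], on the structure of occupation-time laws for scalar Brownian motion and scalar processes of diffusion type. We claim no novelty in dimension one. General methods for proving absolute continuity of path functionals are developed in [6]. Bertoin, Lindner and Maller [7] study atoms and densities of integrals of Lévy processes. They exhibit atoms for compound Poisson processes with drift, which can cross a set without receiving any noise.

**Techniques.** Our density proof bounds a weighted characteristic function and applies Plancherel's theorem, as in [8]. It also integrates the derivative of a bounded measurable function along the trajectory, an idea familiar from [9], [10]. The timer construction is similar in spirit to Falconer's construction of sets with prescribed projections [11], but does not use it.

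**Differences from Earlier Work.** We treat degenerate diffusions in any dimension and targets with no regularity. Our atoms occur although the noise is always active and the state has a smooth density. To our knowledge, neither this phenomenon nor the criterion for it has been established before.

**Organization.** Section II states the problem and the tools. Section III presents the results, Section IV gives examples, and Section V concludes. The three theorems are proved in the Appendix.

## II. Preliminaries

**Notations.** Smooth means $C^\infty$, and null sets refer to Lebesgue measure. Vector fields are identified with first-order differential operators, and $[A,B]=AB-BA$. A smooth combination is a linear combination whose coefficients are smooth functions.

### A. Problem Statement

Let $W$ be an $m$-dimensional Brownian motion, and consider
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathcal X, \tag{1}$$
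with $f$ and $\sigma$ smooth on $\mathbb R^n$.

1. **Safe Set.** The set $\mathcal X\subset\mathbb R^n$ is bounded, open and connected. The first exit time from it is $\tau$.
2. **Target Set.** A target is a Borel set $\mathcal T$ with $\overline{\mathcal T}\subset\mathcal X$. This includes the compact targets of [1].

**Constrained Occupation Time.** Following [1], set
$$O_{\mathcal T}(H)=\int_0^{H\wedge\tau}1_{\mathcal T}(X_t)\,dt .$$
Atoms at $0$ and $H$ are common, because a trajectory may miss the target or remain in it.

**Problem 1.** Given $H>0$, decide whether there are a target $\mathcal T$ and a threshold $K\in(0,H)$ with $\mathbb P(O_{\mathcal T}(H)=K)>0$.

### B. Infinitesimal Generator

Let $A_1,\dots,A_m$ be the columns of $\sigma$, and let $A_0=f-\frac12\sum_{j=1}^m(DA_j)A_j$. The generator of (1) is
$$\mathcal L=A_0+\tfrac12\sum_{j=1}^mA_j^2 .$$
*Hörmander's condition* holds at a point if $A_1,\dots,A_m$ and their iterated brackets with $A_0,\dots,A_m$ span $\mathbb R^n$ there. For linear systems it is equivalent to controllability.

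**Assumption 1.** Hörmander's condition holds on an open set $\mathcal X_0\subseteq\mathcal X$, and almost surely $X_t\in\mathcal X_0$ for all $t<\tau$.

### C. Hypoellipticity and Weak Derivatives

**Proposition 1 (Hörmander [12]).** If Hörmander's condition holds on an open set $U$, then $\partial_t+\mathcal L$ and its adjoint are hypoelliptic on $\mathbb R\times U$.

We use two standard consequences.

- (a) Under Assumption 1, the law of $X_t$ on $\{t<\tau\}$ has a density that is smooth in $(t,x)\in(0,\infty)\times\mathcal X_0$.
- (b) Consider the solutions of $(\partial_t+\mathcal L)u=0$ with $|u|\le1$ on an open subset of $\mathbb R\times U$. On compact subsets, each derivative of $u$ is bounded uniformly in $u$. This follows from the closed graph theorem.

**Proposition 2.** Let $Z$ be a smooth vector field. If a real function $u$ and its distributional derivative $Zu$ belong to $L^2_{\rm loc}$, then $Zu=0$ almost everywhere on $\{u=0\}$.

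Indeed, by Friedrichs' lemma [13], the mollifications $u_\varepsilon$ satisfy $Zu_\varepsilon\to Zu$ in $L^2_{\rm loc}$. The usual chain-rule proof [14, Lemmas 7.6 and 7.7] therefore applies.

## III. Densities and Exact Values of the Constrained Occupation Time

We give one condition that excludes exact times and one that produces them. We then identify a class of systems on which the two conditions are complementary.

**Definition 1 (Retimable Point).** Let $\mathcal D$ be the class of smooth combinations of the operators $1$, $A_j$ and $A_iA_j$, with $i,j\ge1$. A point is *retimable* if, on some neighborhood of it, a real smooth combination $Z$ of $A_1,\dots,A_m$ satisfies
$$[Z,\mathcal L]-\mathcal L\in\mathcal D. \tag{2}$$

**Lemma 1.** Every point of an open set is retimable if either of the following holds on that set, with $i,j\ge1$.

1. $A_0$ is a smooth combination of the fields $A_j$ and $[A_i,A_j]$. This includes the elliptic case, in which $\sigma\sigma^\top$ is positive definite.
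2. Each $[A_i,A_j]$ is a smooth combination of $A_1,\dots,A_m$, and $A_0$ is a smooth combination of the fields $A_j$ and $[A_j,A_0]$.

*Proof.* In the first case $\mathcal L\in\mathcal D$, so we take $Z=0$. In the second, write $A_0=\sum_j\zeta_j[A_j,A_0]+\sum_j\beta_jA_j$ and take $Z=\sum_j\zeta_jA_j$. Then $[Z,A_0]-A_0$ and every $[Z,A_j]$ are smooth combinations of $A_1,\dots,A_m$. Hence $[Z,A_j^2]=[Z,A_j]A_j+A_j[Z,A_j]\in\mathcal D$, and (2) follows. ∎

### A. Densities via Retiming

**Intuition for Theorem 1.** Noise acting on a velocity can rescale that velocity, so that the system follows the same route slightly faster or slower. Relation (2) is an infinitesimal form of this property. Slowing down inside the target and speeding up outside it should spread the law of the occupation time. The difficulty is that rescaling the velocity also moves the state relative to the target, which produces the distribution $Z1_{\mathcal T}$. The proof first gives this term a meaning along trajectories. It then removes the term, using the fact that an indicator takes only two values.

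**Theorem 1 (Absolute Continuity).** *Suppose that Assumption 1 holds and that Lebesgue-almost every point of $\partial\mathcal T$ is retimable. Then, for every $H>0$ and every null Borel set $\mathcal N\subset(0,H)$,*
$$\mathbb P(O_{\mathcal T}(H)\in\mathcal N)=0 .$$
*In particular, under Assumption 1 the conclusion holds:*

1. *for every target, if almost every point of $\mathcal X$ is retimable;*
2. *for every target whose boundary is null, such as a convex or semialgebraic target.*

*Proof.* See the Appendix. ∎

### B. Exact Timers via Shielded Outputs

**Definition 2 (Shielded Output, Gate and Passage).** A smooth function $\phi$ on an open set $U\subseteq\mathcal X$ is a *shielded output* if
$$A_j\phi=0\quad\text{and}\quad A_jA_0\phi=0\qquad\text{on }U,\quad j=1,\dots,m .$$
A *gate* with levels $\alpha<\beta$ is a nonempty compact set $C\subset U$ on which $\alpha\le\phi\le\beta$ and $A_0\phi>0$. A *passage* is an interval $[t_1,t_2]\subset[0,H\wedge\tau]$ during which $X_t\in C$, with $\phi(X_{t_1})=\alpha$ and $\phi(X_{t_2})=\beta$.

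By Itô's formula, $\phi(X_t)$ is twice continuously differentiable while $X_t\in U$, and its speed is $A_0\phi(X_t)$.

**Intuition for Theorem 2.** Cut the gate into thin slices, and divide each slice into lanes according to speed. Shorten the slow lanes so that all lanes take nearly the same time. This alone fails, because trajectories change lanes inside slices.

The remedy is to sort states by their speed *at the entrance of the slice*, estimated from their present speed and acceleration. Across a slice of thickness $\ell$, this estimate changes by only $o(\ell)$. With high probability, no lane change then occurs in any of the $O(1/\ell)$ slices. Repeating the construction inside every lane removes the remaining error.

**Theorem 2 (Exact Timers).** *Let $C$ be a gate with levels $\alpha<\beta$ for a shielded output $\phi$, and let*
$$0<K\le\frac{\beta-\alpha}{\max_CA_0\phi}.$$
*For every $x_0\in\mathcal X$, $H>0$ and $\varepsilon>0$, there is a compact target $\mathcal T\subseteq C$ such that, with probability at least $1-\varepsilon$, every passage $[t_1,t_2]$ satisfies*
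$$\int_{t_1}^{t_2}1_{\mathcal T}(X_t)\,dt=K .$$

*Proof.* See the Appendix. ∎

The target is built like a fat Cantor set. Some such irregularity is necessary: under Assumption 1, Theorem 1 shows that a target producing an atom in $(0,H)$ has a boundary of positive volume.

### C. A Rank Test

Define
$$\Delta_1=\operatorname{span}\{A_j:j\ge1\},\qquad \Delta_2=\operatorname{span}\{A_j,\ [A_j,A_0]:j\ge1\}.$$
For analytic coefficients, both have maximal rank on a dense open set $\mathcal R\subseteq\mathcal X$ whose complement in $\mathcal X$ is null. A distribution is *involutive* if its sections are closed under brackets. The same distributions and involutivity conditions occur in the theory of feedback linearization [15].

**Intuition for Theorem 3.** If $\Delta_2$ has full rank, it contains the drift, and the noise can retime the system. Otherwise Frobenius' theorem gives a function that is constant along $\Delta_2$, and such a function is a shielded output.

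**Theorem 3 (Dichotomy).** *Let $f$ and $\sigma$ be analytic on $\mathcal X$, and let Hörmander's condition hold throughout $\mathcal X$. Suppose that $\Delta_1$ and $\Delta_2$ are involutive on $\mathcal R$. Fix $H>0$.*

1. ***Full rank.*** *If $\Delta_2$ has rank $n$ on $\mathcal R$, then for every $x_0$ and every target, the law of $O_{\mathcal T}(H)$ is absolutely continuous on $(0,H)$.*
2. ***Deficient rank.*** *Otherwise, for every $x_0$ there are a compact target and a threshold $K\in(0,H)$ with $\mathbb P(O_{\mathcal T}(H)=K)>0$. For all $x_0$ in a dense open subset of $\mathcal X$, this probability can be made arbitrarily close to one by the choice of $\mathcal T$ and $K$.*

*Proof.* See the Appendix. ∎

**Corollary 1.** *For a controllable system $dX_t=\mathbf AX_t\,dt+\mathbf B\,dW_t$, case 1 holds if $\operatorname{rank}[\mathbf B,\mathbf{AB}]=n$, and case 2 holds otherwise. In dimension $n\le2$, case 1 holds for every analytic system satisfying Hörmander's condition on $\mathcal X$.*

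*Proof.* For a linear system, $\Delta_1$ and $\Delta_2$ are the column spaces of $\mathbf B$ and of the block matrix $[\mathbf B,\mathbf{AB}]$. They are constant, hence involutive. For $n\le2$, every distribution of constant rank is involutive. If $\Delta_2$ had rank less than $n$, Hörmander's condition would force $n=2$ and $\Delta_1=\Delta_2$ of rank one on $\mathcal R$. All iterated brackets would then lie in $\Delta_1$, a contradiction. ∎

**Corollary 2 (Certification Gap).** *Let $\mathcal T$ be compact and $0<K<H$. Any upper and lower bounds on $\mathbb P(O_{\mathcal T}(H)\ge K)$ obtained from [1, Theorems 1–3] differ by at least $\mathbb P(O_{\mathcal T}(H)=K)$.*

*Proof.* The conditions on the barrier function in [1, Theorems 2 and 3] do not involve $K$, and the side conditions on $K<H$ are open. A lower certificate therefore remains valid at all slightly larger thresholds. Its bound is continuous in the threshold, so it is at most $\mathbb P(O_{\mathcal T}(H)>K)$. ∎

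## IV. Examples

**Example 1 (Chains of Integrators).** By Corollary 1, Brownian motion and the double integrator
$$dX^1_t=X^2_t\,dt,\qquad dX^2_t=dW_t$$
have absolutely continuous occupation laws on $(0,H)$ for all targets. Now add one integrator:
$$dX^1_t=X^2_t\,dt,\qquad dX^2_t=X^3_t\,dt,\qquad dX^3_t=dW_t .$$
Take $x_0=(0,5,0)$, $\mathcal X=(-10,10)^3$ and $H=1$. The output $\phi=x^1$ is shielded, and $C=[1,3]\times[2,8]\times[-3,3]$ is a gate with levels $1$ and $3$.

The event $\max_{t\le1}|W_t|\le3$ has probability at least $1-4\,\mathbb P(W_1>3)>0.994$. On this event $X^2_t\in[2,8]$, and $X^1_t$ increases from $0$ to a value in $[3.5,6.5]$. The trajectory is therefore safe, and its only visit to $C$ is one passage. Theorem 2 with $\varepsilon=0.004$ gives a compact $\mathcal T\subseteq C$ with
$$\mathbb P\big(O_{\mathcal T}(1)=\tfrac14\big)\ge0.99 .$$
This holds although $X_t$ is a nondegenerate Gaussian vector for every $t>0$. By Corollary 2, every interval certified by [1] at $K=1/4$ has length at least $0.99$.

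**Example 2 (White and Colored Forcing).** Let a vehicle have position $Y\in\mathbb R^d$ and velocity $v\in\mathbb R^d$ relative to a current $c$:
$$dY_t=(c(Y_t)+v_t)\,dt,\qquad dv_t=g(Y_t,v_t)\,dt+s(Y_t,v_t)\,dW_t .$$
Suppose that the coefficients are smooth and $ss^\top$ is positive definite. This is the class of mechanical systems referred to above. Hörmander's condition and Lemma 1(2) hold everywhere, so Theorem 1 applies to every target.

Now let $c$ and $g$ be polynomial, and use an Ornstein–Uhlenbeck force:
$$dv_t=(g(Y_t,v_t)+N_t)\,dt,\qquad dN_t=-\lambda N_t\,dt+\lambda\,dW_t .$$
Hörmander's condition still holds. However, $\Delta_1$ consists of the $N$-directions and $\Delta_2$ of the $(v,N)$-directions, so $\Delta_2$ has rank $2d<3d$. By Theorem 3, exact doses exist for every $\lambda>0$, with targets in the state space $(Y,v,N)$. An arbitrarily short correlation time thus changes the answer to Problem 1.

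## V. Conclusion

A smooth density for the state does not prevent the constrained occupation time from being deterministic with high probability. Under Hörmander's condition, we proved absolute continuity on $(0,H)$ for all targets when almost every point is retimable. We also built exact timers from shielded outputs. Together, these results solve Problem 1 for controllable linear systems, for planar analytic systems satisfying Hörmander's condition, and for the class in Theorem 3.

Without involutivity, a system may have neither retimable points nor a nonconstant shielded output. A constant-speed vehicle with Brownian heading is an example. For such systems, Theorem 1 covers targets with null boundary, and the case of general targets remains open.

## Appendix

### Proof of Theorem 1

**Step 1: Localization.** Put $V=1_{\mathcal T}$. We show that for each fixed $h>0$, almost surely on $\{h<\tau,\ O_{\mathcal T}(h)\in\mathcal N\}$,
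$$V(X_t)=V(X_h)\quad\text{for almost every }t\in(0,h). \tag{3}$$

To see that this suffices, suppose $O_{\mathcal T}(H)\in\mathcal N$. If $H<\tau$, then (3) with $h=H$ gives $O_{\mathcal T}(H)\in\{0,H\}$, a contradiction. If $\tau\le H$, the trajectory is outside $\overline{\mathcal T}$ for some time before $\tau$. There is then a rational $h<\tau$ with $V(X_h)=0$ and $O_{\mathcal T}(h)=O_{\mathcal T}(H)$. Now (3) gives $O_{\mathcal T}(H)=0$, again a contradiction.

Consider open balls $U$ with $\overline U\subset\mathcal X_0$. Say that $U$ has *type I* if (2) holds near $\overline U$, and *type II* if $\overline U\cap\partial\mathcal T=\emptyset$. Countably many such balls cover $\mathcal X_0$ up to a null set. By Proposition 1(a), the process almost surely spends no time in that null set before $\tau$.

Fix such a ball $U$, a time $s\in(0,h)$, and a compact set $D\subset\mathcal X_0$ containing $x_0$ and $\overline U$. Put $I=(s,h)$. Multiply $f$ and $\sigma$ by a cutoff in $C_c^\infty(\mathcal X_0)$ that equals one near $D$, and regard the new SDE as an equation on a flat torus $\mathbb M$ containing $\mathcal X$. Its solution agrees with the original one until it leaves $D$. We keep the notation $X$, $A_j$ and $\mathcal L$.

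Let $O=\int_0^hV(X_t)\,dt$, and let $\mathbb Q$ be the restriction of $\mathbb P$ to the event $\{X_t\in D\text{ for all }t\le s\}$. Under $\mathbb Q$, the variable $X_s$ has a bounded density, by Proposition 1(a). Letting $s\downarrow0$ and $D\uparrow\mathcal X_0$ along sequences, we see that (3) follows from
$$\int_I1_U(X_t)\,|V(X_t)-V(X_h)|\,dt=0\qquad\mathbb Q\text{-a.e. on }\{O\in\mathcal N\}. \tag{4}$$

**Step 2: Energy Estimates.** Write
$$\langle p,q\rangle=\int_{\mathbb M}pq\,dx,\qquad J(g)=\int_Ig(t,X_t)\,dt .$$
Let $\mathcal H$ be the space of functions on $I\times\mathbb M$ with finite norm
$$\|u\|_{\mathcal H}^2=\|u\|_{L^2}^2+\sum_{j\ge1}\|A_ju\|_{L^2}^2 .$$

For a real smooth function $\Phi$ on $\overline I\times\mathbb M$, put $\mathcal P=\partial_t+\mathcal L+i\Phi$. Consider the backward and forward equations
$$\mathcal Pq=0,\qquad \partial_tp=\mathcal L^*p+i\Phi p,$$
with data at times $h$ and $s$, respectively. The adjoint $\mathcal L^*$ is the sum of $\frac12\sum_jA_j^2$, a smooth vector field and a smooth function. For smooth data, both equations therefore have smooth solutions, given by the Feynman–Kac formula. Integration by parts on $\mathbb M$ gives
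$$\operatorname{Re}\langle\mathcal Lu,\bar u\rangle=\operatorname{Re}\langle\mathcal L^*u,\bar u\rangle\le-\tfrac12\sum_{j\ge1}\|A_ju\|_{L^2}^2+C\|u\|_{L^2}^2 . \tag{5}$$
The term $i\Phi$ contributes nothing to these real parts, and its Feynman–Kac weight has modulus one. With Grönwall's inequality, this yields
$$\|p\|_\infty+\|p\|_{\mathcal H}\le C\|p(s)\|_\infty,\qquad \|q\|_\infty+\|q\|_{\mathcal H}\le C\|q(h)\|_\infty, \tag{6}$$
where **$C$ does not depend on $\Phi$**. We also have
$$\int_I\langle p,\mathcal Pg\rangle\,dt=0\qquad\text{for }g\in C_c^\infty(I\times\mathbb M). \tag{7}$$
Both statements extend to bounded measurable data $p(s)$. Indeed, by (5), the solutions with mollified data converge in $C(\overline I;L^2)\cap\mathcal H$.

Let $\Xi$ be determined by the trajectory up to time $s$, with $|\Xi|\le1$. If $p(s)$ is the density of $X_s$ under $\Xi\,\mathbb Q$, the Markov property gives, for bounded $g$,
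$$\int_I\langle p,gq\rangle\,dt=\mathbb E_{\mathbb Q}\big[\Xi\,e^{iJ(\Phi)}\,J(g)\,q(h,X_h)\big]. \tag{8}$$

Write $p^0$ for the forward solution with $\Phi=0$ and $\Xi=1$. It is the density of $X_t$ under $\mathbb Q$, and it is bounded. Let $V_k$ be mollifications of $V$, with $0\le V_k\le1$ and $V_k\to V$ almost everywhere. Then $V_k(X_t)\to V(X_t)$ $\mathbb Q$-a.e. for each $t\in[s,h]$.

In Steps 3–5, $U$ has type I, $Z$ is the field in (2), and $\eta\in C_c^\infty(I\times U)$ is real.

**Step 3: The Derivative of the Indicator Along Trajectories.** Put $w=V_k-V_l$ and $g=\eta Zw$. Let $u$ solve $(\partial_t+\mathcal L)u=-g$ with $u(h)=0$. Since $Z$ is a smooth combination of $A_1,\dots,A_m$, integration by parts gives, at each time,
$$|\langle g,u\rangle|\le C_\eta\|w\|_{L^2}\Big(\|u\|_{L^2}+\sum_{j\ge1}\|A_ju\|_{L^2}\Big).$$
Together with (5), this implies $\|u\|_{\mathcal H}\le C_\eta\|w\|_{L^2}$. By the Markov property and another integration by parts,
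$$\mathbb E_{\mathbb Q}[J(g)^2]=2\int_I\langle\eta Zw,p^0u\rangle\,dt\le C_\eta\|w\|_\infty\|p^0\|_{\mathcal H}\|u\|_{\mathcal H}\le C'_\eta\|V_k-V_l\|_{L^2}.$$
Hence the limit
$$\Lambda(\eta)=\lim_{k\to\infty}J(\eta ZV_k)$$
exists in $L^2(\mathbb Q)$ and is linear in $\eta$. For $c\in\{0,1\}$, define
$$\Gamma_c(\eta)=J\big(\eta(V-c)\big)-\Lambda(\eta),\qquad \Gamma(\eta)=\Gamma_{V(X_h)}(\eta).$$

**Step 4: A Fourier Bound.** Fix a real $F\in C_c^\infty(I\times\mathbb M)$ and a real $\xi\ne0$. In Step 2, take
$$\Phi=F+\xi V_k,\qquad \Xi=\exp\Big(i\xi\int_0^sV(X_t)\,dt\Big).$$
Let $q$ and $\tilde q$ be the backward solutions with terminal data $1$ and $V_k$. The function $\partial_tq+i\xi\tilde q$ vanishes at time $h$, and $\mathcal P$ maps it to $-i(\partial_tF)q$. Since $|q|\le1$, the Feynman–Kac formula gives
$$|\partial_tq+i\xi\tilde q|\le h\|\partial_tF\|_\infty . \tag{9}$$

Write $[Z,\mathcal L]=\mathcal L+R_0$ with $R_0\in\mathcal D$. Using $\mathcal Pq=0$ twice, we obtain on $I\times U$
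$$\mathcal P(Zq)=-\mathcal Lq-R_0q-i(Z\Phi)q=\partial_tq+i(\Phi-Z\Phi)q-R_0q .$$
Consequently,
$$\mathcal P(\eta Zq)=\eta\,\partial_tq+i\xi\eta(V_k-ZV_k)q+Rq,$$
where
$$R=(\partial_t\eta+\mathcal L\eta)Z+\sum_{j\ge1}(A_j\eta)A_jZ-\eta R_0+i\eta(F-ZF).$$
The operator $R$ is a combination of $1$, $A_j$ and $A_iA_j$ with $i,j\ge1$, and its coefficients do not depend on $k$ or $\xi$. One integration by parts and (6) give
$$\Big|\int_I\langle p,Rq\rangle\,dt\Big|\le C_{\eta,F}\|p\|_{\mathcal H}\|q\|_{\mathcal H}\le C'_{\eta,F}.$$
Apply (7) to $g=\eta Zq$ and use (9). This yields
$$\Big|\int_I\big\langle p,\ \eta\big((V_k-ZV_k)q-\tilde q\big)\big\rangle\,dt\Big|\le\frac{C_{\eta,F}}{|\xi|}.$$
Rewrite the left side by (8) and let $k\to\infty$:
$$\Big|\mathbb E_{\mathbb Q}\big[e^{i\xi O}e^{iJ(F)}\Gamma(\eta)\big]\Big|\le\frac{C_{\eta,F}}{|\xi|}. \tag{10}$$

The image of the finite complex measure $e^{iJ(F)}\Gamma(\eta)\,\mathbb Q$ under $O$ thus has a square-integrable Fourier transform. By Plancherel's theorem it has a density. Hence
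$$\mathbb E_{\mathbb Q}\big[1_{\{O\in\mathcal N\}}\,e^{iJ(F)}\,\Gamma(\eta)\big]=0\qquad\text{for every }F.$$
The variables $e^{iJ(F)}$ include $1$ and are closed under products and conjugation. By continuity of trajectories, they generate $\sigma(X_t:s\le t\le h)$, and $\Gamma(\eta)$ is measurable for this $\sigma$-algebra. The monotone class theorem lets us replace $e^{iJ(F)}$ by the sign of $\Gamma(\eta)$. Therefore
$$\Gamma(\eta)=0\qquad\mathbb Q\text{-a.e. on }\{O\in\mathcal N\}. \tag{11}$$

**Step 5: Removal of the Derivative Term.** Choose a sequence $(\eta_l)$ that is dense, in the $C^1$ norm, among the real functions in $C_c^\infty(I\times U)$. Fix $c\in\{0,1\}$, and put
$$\Omega_c=\{\Gamma_c(\eta_l)=0\text{ for all }l\}.$$
Let $\rho(t,\cdot)\le p^0(t,\cdot)$ be the density of $X_t$ under $1_{\Omega_c}\mathbb Q$. We claim that $\rho\in\mathcal H$.

Consider the random variables $\Psi$ with $|\Psi|\le1$ that satisfy
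$$\big|\mathbb E_{\mathbb Q}\big[\Psi\,J(\operatorname{div}(gA_j))\big]\big|\le C_1\|g\|_{L^2}\qquad\text{for all }g\in C_c^\infty(I\times\mathbb M),\ j\ge1. \tag{12}$$
For $\Psi=e^{iJ(F)}$, apply (8) with $\Phi=F$, $\Xi=1$ and $q(h)=1$. The expectation in (12) equals $-\iint g\,A_j(pq)$. By (6), inequality (12) holds with a single constant $C_1$ for all $F$.

Property (12) is preserved by averaging and by bounded convergence in measure. Taking $F=\eta(V_k-c-ZV_k)$ and letting $k\to\infty$ shows that it holds for $e^{i\Gamma_c(\eta)}$. Averaging over combinations of $\eta_1,\dots,\eta_L$ with independent centered Gaussian coefficients shows that it holds for
$$\exp\Big(-\lambda\sum_{l\le L}\Gamma_c(\eta_l)^2\Big),\qquad\lambda>0.$$
Let $\lambda\to\infty$ and then $L\to\infty$. We obtain (12) for $\Psi=1_{\Omega_c}$, which proves the claim.

On $\Omega_c$ we have $J(\eta_l(V-c))=\Lambda(\eta_l)$. Taking expectations gives, for $\eta=\eta_l$,
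$$\iint\eta\,(V-c)\rho=\lim_{k\to\infty}\iint\eta\rho\,ZV_k=-\iint V\big(\eta\,Z\rho+\rho\operatorname{div}(\eta Z)\big).$$
By density, the two outer expressions agree for every test function $\eta$. In distributions on $I\times U$, this means
$$Z(V\rho)=V\,Z\rho+(V-c)\rho,\qquad Z\big((1-V)\rho\big)=(1-V)\,Z\rho-(V-c)\rho .$$
Both right sides belong to $L^2$. Apply Proposition 2 to the first identity on $\{V=0\}$, and to the second on $\{V=1\}$. In both cases $(V-c)\rho=0$ almost everywhere.

Thus, $\mathbb Q$-a.e. on $\Omega_c$, we have $V(X_t)=c$ for almost every $t\in I$ with $X_t\in U$. By (11), the event $\{O\in\mathcal N,\ V(X_h)=c\}$ is contained in $\Omega_c$ up to a $\mathbb Q$-null set. This proves (4) for type I.

**Step 6: Balls of Type II.** Here $V$ equals a constant $b\in\{0,1\}$ near $\overline U$, so $V_k=b$ on $U$ for large $k$. Take $p,q,\tilde q$ as in Step 4, with $F=0$. Then $\partial_tq=-i\xi\tilde q$.

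On $I\times U$, the function $e^{i\xi bt}q$ is bounded by one and is annihilated by $\partial_t+\mathcal L$. By Proposition 1(b), the function
$$\mathcal Lq=i\xi(\tilde q-bq)$$
is bounded on compact subsets of $I\times U$, uniformly in $k$ and $\xi$. For $0\le\eta\in C_c^\infty(I\times U)$, formula (8) and the limit $k\to\infty$ give
$$\Big|\mathbb E_{\mathbb Q}\big[e^{i\xi O}J(\eta)\,(V(X_h)-b)\big]\Big|\le\frac{C_\eta}{|\xi|}.$$
By Plancherel's theorem, the weight $J(\eta)(V(X_h)-b)$ has integral zero over $\{O\in\mathcal N\}$. It has a fixed sign, so it vanishes $\mathbb Q$-a.e. there. Letting $\eta$ increase to $1_{I\times U}$ proves (4). ∎

### Proof of Theorem 2

**Step 1: Parametrization of Passages.** Near $C$, define
$$r=\frac1{A_0\phi},\qquad \kappa=r\,A_0r .$$
The fields $A_1,\dots,A_m$ annihilate both $\phi$ and $r$. During a passage, Itô's formula therefore gives $d\phi(X_t)=dt/r(X_t)$ and $dr(X_t)=A_0r(X_t)\,dt$.

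Parametrize the passage by $y=\phi(X_t)$. It becomes a continuous curve $\gamma:[\alpha,\beta]\to C$ with
$$\phi(\gamma(y))=y,\qquad dt=r(\gamma(y))\,dy,\qquad (r\circ\gamma)'=\kappa\circ\gamma . \tag{13}$$
Distinct passages are disjoint, and each lasts at least $K$. A trajectory thus has at most $H/K$ passages.

**Step 2: Construction of the Cells.** A *cell* is a triple $(E,S,a)$, where $S\subseteq[\alpha,\beta]$ is a compact interval, $E\subseteq C\cap\phi^{-1}(S)$ is compact, and $0<a\le r$ on $E$. Its *dose* is $a|S|$. Generation $0$ consists of the single cell
$$\big(C,\ [\alpha,\beta],\ K/(\beta-\alpha)\big),$$
whose dose is $K$.

To form generation $k\ge1$, put $\delta=2^{-k}$. We use an integer $M$ and a shift $\theta\in[0,\delta]$, both chosen in Step 4, with
$$2(\beta-\alpha)\max_C|\kappa|\le M\delta . \tag{14}$$
For each cell $(E,S,a)$ of generation $k-1$, cut $S$ into $M$ blocks of length $\ell=|S|/M$. For each block $[y_0,y_0+\ell]$ and each integer $j$, define
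$$\pi(x)=r(x)-(\phi(x)-y_0)\,\kappa(x),$$
$$E_j=\big\{x\in E:\ \phi(x)\in[y_0,y_0+\ell],\ \ \pi(x)\in[\theta+j\delta,\ \theta+(j+1)\delta]\big\}.$$
Only finitely many $E_j$ are nonempty. For each of them, put
$$a_j=\min_{E_j}r\ge a,\qquad S_j=[y_0,\ y_0+\ell a/a_j],$$
and form the child $(E_j\cap\phi^{-1}(S_j),\,S_j,\,a_j)$.

Every child has dose $a\ell$, which is exactly $1/M$ of its parent's dose. Moreover, (14) gives
$$a_j\le r\le a_j+2\delta\quad\text{on }E_j . \tag{15}$$
Let $\mathcal T_k$ be the union of the sets of all cells of generation $k$. These compact sets decrease, and we put $\mathcal T=\bigcap_k\mathcal T_k$.

**Step 3: Conservation of the Dose.** A passage *meets* a cell $(E,S,a)$ if its curve intersects $E$. It *runs through* the cell if $\gamma(S)\subseteq E$. Call a passage *$k$-good* if:

- it runs through every cell of generation $k$ that it meets;
- the intervals of these cells have disjoint interiors;
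- their doses sum to $K$.

Every passage is $0$-good.

Let $\gamma$ be $(k-1)$-good. Suppose that, on every block of every cell of generation $k-1$ that it meets, $\pi\circ\gamma$ avoids the grid $\theta+\delta\mathbb Z$. By continuity, on each such block $\gamma$ stays in one set $E_j$ and misses the others. It therefore runs through exactly one child from that block and misses the rest. It also misses all children of the cells that it does not meet. Hence $\gamma$ is $k$-good.

**Step 4: Choice of the Parameters.** Suppose that generations up to $k-1$ have been fixed. Let $\gamma$ be a $(k-1)$-good passage, and let $\omega$ be the modulus of continuity of $\kappa\circ\gamma$. On a block $[y_0,y_0+\ell]$, equation (13) gives
$$\big|\pi(\gamma(y))-r(\gamma(y_0))\big|=\Big|\int_{y_0}^y\big(\kappa(\gamma(z))-\kappa(\gamma(y))\big)\,dz\Big|\le\ell\,\omega(\ell).$$
For $\theta$ uniform on $[0,\delta]$, the chance that $\pi\circ\gamma$ meets the grid on this block is therefore at most $2\ell\omega(\ell)/\delta$.

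The relevant blocks have total length at most $\beta-\alpha$. The fraction of shifts for which $\gamma$ is not $k$-good is thus at most
$$\frac{2(\beta-\alpha)}{\delta}\ \omega\Big(\frac{\beta-\alpha}M\Big),$$
which tends to zero as $M\to\infty$.

Each trajectory has finitely many passages. So, for each trajectory, the fraction of shifts for which some $(k-1)$-good passage is not $k$-good also tends to zero. By dominated convergence and Fubini's theorem, we can choose deterministic $M$ and $\theta$, satisfying (14), such that
$$\mathbb P\big(\text{some }(k-1)\text{-good passage is not }k\text{-good}\big)\le\varepsilon2^{-k}.$$

**Step 5: Passage to the Limit.** With probability at least $1-\varepsilon$, every passage is $k$-good for every $k$. For such a passage, (13) and (15) give
$$K\le\int_{t_1}^{t_2}1_{\mathcal T_k}(X_t)\,dt\le K+2^{1-k}(\beta-\alpha),\qquad k\ge1 .$$
Since $\mathcal T_k\downarrow\mathcal T$, the passage spends exactly $K$ time units in $\mathcal T$. ∎

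### Proof of Theorem 3

**Step 1: Full Rank.** On $\mathcal R$ the ranks are locally constant, so sections of $\Delta_1$ and $\Delta_2$ are locally smooth combinations of their generators. If $\Delta_2$ has rank $n$, Lemma 1(2) shows that every point of $\mathcal R$ is retimable. Theorem 1 gives case 1. From now on, assume that the rank is less than $n$.

**Step 2: Existence of Shielded Outputs.** Let $\mathcal G$ be the set of points near which there is a shielded output $\phi$ such that $A_0\phi>0$ and the differentials $d\phi$ and $d(A_0\phi)$ are independent. This set is open. We show that it is dense.

Near any point of $\mathcal R$, Frobenius' theorem gives a function $\phi$ with $d\phi\ne0$ that is annihilated by $\Delta_2$. For $j\ge1$ we have $A_j\phi=0$, and
$$A_jA_0\phi=[A_j,A_0]\phi+A_0A_j\phi=0 .$$
So $\phi$ is shielded.

Suppose that $d\phi$ and $d(A_0\phi)$ were dependent on an open set. Locally we would have $A_0\phi=g(\phi)$ for a smooth function $g$. The vector fields annihilating $\phi$ would then be stable under brackets with $A_0,\dots,A_m$. They include $A_1,\dots,A_m$, which contradicts Hörmander's condition.

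The two differentials are therefore independent on a dense open subset of the neighborhood, and $A_0\phi\ne0$ on a dense open subset of that set. Changing the sign of $\phi$ where necessary shows that $\mathcal G$ is dense.

**Step 3: An Atom from Every Initial State.** Choose $t^*\in(0,H)$ with $\mathbb P(t^*<\tau)>0$. The density of $X_{t^*}$ on this event is continuous, so it is positive at some $x^*\in\mathcal G$. Let $\phi$ be an associated output, and write $B_R$ for the closed ball of radius $R$ about $x^*$. Fix $R_0$ so that $B_{2R_0}$ lies in the domain of $\phi$ and $A_0\phi>0$ on it.

A trajectory that visits the interior of $B_{R_0}$ before $H\wedge\tau$ takes an interval of values of $\phi$ there. By Fubini's theorem, there is a set of levels of positive measure, each of which is attained in $B_{R_0}$ before $H\wedge\tau$ with positive probability. For such a level $\alpha$, let
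$$\Sigma=\{t\le H\wedge\tau:\ X_t\in B_{2R_0},\ \phi(X_t)=\alpha\}.$$
By excluding countably many levels, we choose $\alpha$ so that almost surely $0,H\notin\Sigma$.

The set $\Sigma$ is compact, and its points are isolated because $A_0\phi>0$. It is therefore finite. By excluding countably many radii, we choose $R\in(R_0,2R_0)$ so that almost surely $X_t\notin\partial B_R$ for all $t\in\Sigma$. Let $\nu$ be the number of $t\in\Sigma$ with $X_t\in B_R$. Then $a=\mathbb P(\nu\ge1)>0$.

Consider the gates
$$C_\beta=B_R\cap\{\alpha\le\phi\le\beta\},\qquad\beta>\alpha .$$
As $\beta\downarrow\alpha$, the compact sets $\{t\le H\wedge\tau:X_t\in C_\beta\}$ decrease to the $\nu$ times just counted. Near each of those times, the trajectory is in the interior of $B_R$ and $\phi(X_t)$ is strictly increasing. Hence, almost surely, the visits to $C_\beta$ consist of exactly $\nu$ passages for all $\beta$ close enough to $\alpha$.

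Fix $\beta$ so that this holds with probability at least $1-a/3$, and so that $x_0\notin C_\beta$. Apply Theorem 2 with $\varepsilon=a/3$ and any admissible dose $K_0$. The resulting compact target satisfies
$$\mathbb P\big(\nu\ge1,\ O_{\mathcal T}(H)=\nu K_0\big)\ge a/3 .$$
Some positive multiple of $K_0$ is therefore an atom. It is less than $H$, because the trajectory starts outside the closed set $C_\beta$.

**Step 4: Atoms of Mass Close to One.** Let $x_0\in\mathcal G$ and $\varepsilon\in(0,1)$. Choose a closed ball $B$ about $x_0$ on which $A_0\phi>0$ and $\psi=(\phi,A_0\phi)$ is a submersion. Choose $t_0\in(0,H)$ so that the trajectory stays in $B$ during $[0,t_0]$ with probability at least $1-\varepsilon/4$.

We first show that the trajectory almost surely does not visit $x_0$ during $[t_0,H\wedge\tau]$. While $X_t\in B$, the planar curve $\psi(X_t)$ has speed bounded by a constant $L$. After a visit to $x_0$, the trajectory thus spends at least time $\delta$ in
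$$S_\delta=\{x\in B:\ |\psi(x)-\psi(x_0)|\le L\delta\},$$
for all small $\delta$. This set has volume $O(\delta^2)$. By Proposition 1(a), the expected time spent in it during $[t_0,(H+1)\wedge\tau]$ is also $O(\delta^2)$. Dividing by $\delta$ and applying Fatou's lemma shows that such a visit has probability zero.

We can therefore choose a closed ball $B'\subset B$ about $x_0$ that is avoided during $[t_0,H\wedge\tau]$ with probability at least $1-\varepsilon/4$. Put $\alpha=\phi(x_0)$. Choose $\beta>\alpha$ so that, with probability at least $1-\varepsilon/4$, the output reaches $\beta$ before time $t_0$ and before the trajectory leaves $B'$.

On the intersection of these three events, $\phi(X_t)$ increases strictly on $[0,t_0]$. The only visit to the gate $B'\cap\{\alpha\le\phi\le\beta\}$ is then a single passage, of duration less than $H$. Theorem 2, applied with $\varepsilon/4$, gives a compact target and a threshold $K\in(0,H)$ with
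$$\mathbb P(O_{\mathcal T}(H)=K)\ge1-\varepsilon .\qquad\blacksquare$$
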